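# FINITE-SAMPLE CONFIDENCE ENVELOPES FOR MONOTONE TRIGGERING KERNELS OF SELF-EXCITING POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

One realization of a linear Hawkes process on $(0,T]$ yields a conservative simultaneous confidence envelope for the triggering kernel, provided the kernel and the background rate are nonincreasing and locally integrable. Both are otherwise unknown. The construction needs no bandwidth, no bound on the memory and no stationarity. Suppose also that the true kernel and background are bounded and that the background stays away from zero. On compact sets of positive lags where the kernel is Lipschitz with exponent $\varrho$, the maximal width is then $O_P((\log T/T)^{\varrho/(1+2\varrho)})$. Without smoothness, the integrated width over compact sets of positive lags is $O_P((\log T/T)^{1/3})$. These rates hold for subcritical, critical and supercritical processes, including those with nonintegrable kernels. At each member of a class of smooth kernels containing all modified Omori laws, no envelope with the same coverage (exceeding $1/2$) has maximal width of smaller order than $(\log T/T)^{1/3}$. The best order of width there depends on the duration of the record and not on the number of events, which may grow exponentially.

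**1. Introduction.** Hengartner and Stark [13] showed that monotonicity alone gives finite-sample confidence envelopes for a density. Their motivating problem was to bound the decay of earthquake aftershocks without trusting Omori's law, and they treated aftershock times as a Poisson process. But aftershocks have aftershocks of their own. The usual description, due to Hawkes [11] and Ogata [19], is a point process $N$ with event times $0<t_1<t_2<\cdots$ and conditional intensity

$$\lambda_\theta(t)=\mu(t)+\sum_{t_i<t}\varphi(t-t_i),\qquad \theta=(\mu,\varphi).\tag{1}$$

The background $\mu$ accounts for the main shock and for steady loading. The kernel $\varphi$ is the law of direct triggering. The Poisson model is the case $\varphi=0$. The process is subcritical, critical or supercritical according as $\int\varphi$ is less than, equal to or greater than 1.

Nonparametric estimates of $\varphi$ are used in seismology [18]. For their theory, see Reynaud-Bouret and Schbath [20], Hansen, Reynaud-Bouret and Rivoirard [10], Bacry and Muzy [2], Kirchner [16] and Donnet, Rivoirard and Rousseau [5]. The rates and limit laws in those papers concern stationary subcritical processes, mostly with kernels of bounded support. Herrera-Marín [14] studies the branching ratio of stationary processes with completely monotone kernels. Delattre and Fournier [4] estimate a scalar parameter of networks that may be supercritical, and Horst and Xu [15] describe the long-run behavior of critical processes. For independent noise, Dümbgen [7] constructed shape-restricted bands that need no bandwidth and have optimal width. We know of no earlier nonparametric finite-sample envelope for a triggering kernel, even in the stationary case.

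We construct, from the events in $(0,T]$, $T\ge1$, random functions $\gamma^-$ and $\gamma^+$ with

$$\mathbf P_\theta\{\gamma^-(u)\le\varphi(u)\le\gamma^+(u)\ \ \forall u>0\}\ge1-\alpha\tag{2}$$

whenever $\mu$ and $\varphi$ are monotone. The main result, Theorem 4.1, says that under condition A2 below this envelope shrinks as fast as an adaptive envelope for a monotone density based on $T$ independent observations. This is so in all three regimes. Theorem 4.3 gives a matching lower bound, logarithm included, at each kernel satisfying A3.

*Assumptions and conditions.*

A1. $\mu$ and $\varphi$ are nonnegative and nonincreasing on $(0,\infty)$, and integrable on bounded intervals.

Let $\Theta$ be the set of pairs satisfying A1. Coverage requires nothing else. Statements about width impose the following on the true pair only.

A2. $\mu$ and $\varphi$ are bounded and $\inf\mu>0$.

The lower bound also uses:

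A3. $\varphi$ is continuously differentiable on $[0,\infty)$, $\varphi'<0$, and $\varphi'(u)/\varphi'(u+v)$ is bounded over $u\ge0$, $0\le v\le1$.

Functions of time or lag are extended by zero to the negative axis, and $\varphi(0)$ means $\varphi(0+)$. We write $N(x)=N(0,x]$, $\Phi(x)=\int_0^x\varphi$, $(\chi*dN)(t)=\sum_{t_i<t}\chi(t-t_i)$ and $\hat\chi(z)=\int_0^\infty e^{-zu}\chi(u)\,du$. Probabilities are inner probabilities where measurability is in doubt.

**2. A confidence region for $(\mu,\varphi)$.** We use strict bounds [21, 6, 13]: form a confidence region for the whole parameter, then optimize over it. Counts in time intervals say little about $\varphi$ at a given lag, so we also weight each event by the pattern of events before it.

For a predictable process $H$ with bounded paths on $(0,T]$, put

$$S_\theta(H,x)=\int_0^xH\,(dN-\lambda_\theta\,dt),\qquad V(H,x)=\int_0^xH^2\,dN,\qquad H^*(x)=\sup_{t\le x}|H(t)|.$$

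Let $a_n=2^{-n}T$ and $\ell_j=\log(16\cdot4^j(T+2)/\alpha)$, and define

$$B_j(H,x)=\inf\Big\{a_nV(H,x)+\frac{\ell_j+2\log(n+2)}{a_n}:\ n\ge0,\ a_nH^*(x)\le\tfrac12\Big\}.\tag{3}$$

Say that $\theta$ *passes* $(H,j)$ if $|S_\theta(H,x)|\le B_j(H,x)$ for all $x\le T$. Observable critical values of this kind appear in [10], and the constraints resemble those of the Dantzig selector [3].

The *hats* of level $j\ge0$ are

$$b_{j,i}(u)=(1-|2^ju-i|)_+,\qquad u>0,$$

for integers $0\le i\le2^jT$. They have half-width $2^{-j}$. Write $b_0=b_{0,0}$. For a function or signed measure $\chi$, a hat $b$ and $\sigma\ge0$, let

$$\chi^\sigma=\chi-\frac{\hat\chi(\sigma)}{\hat b_0(\sigma)}\,b_0,\qquad H_b^\sigma(t)=e^{-\sigma t}(b^\sigma*dN)(t).\tag{4}$$

The filter $b^\sigma$ annihilates the trend $e^{\sigma t}$. The growth rate predicted by $\theta$ is

$$\sigma(\theta)=\inf\Big\{z\ge0:\int_0^Te^{-zu}\varphi(u)\,du\le1\Big\}.$$

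Let $\mathscr D$ consist of those $\theta\in\Theta$ that pass $(1,0)$ and, for every $j$ and every hat $b$ of level $j$, pass

$$(b*dN,\,j),\qquad (H_b^0,\,j),\qquad (H_b^{\sigma(\theta)},\,j).\tag{5}$$

THEOREM 2.1. *For every $T\ge1$ and $\theta\in\Theta$, $\mathbf P_\theta\{\mathscr D\ni\theta\}\ge1-\alpha$.*

PROOF. Fix $H$ and $a>0$, and let $G=\pm aH\,1\{a|H|\le\frac12\}$. The process

$$\exp\Big\{\int_0^x\log(1+G)\,dN-\int_0^xG\lambda_\theta\,dt\Big\}$$

is a nonnegative local martingale starting at 1. It exceeds $e^\ell$ at some time with probability at most $e^{-\ell}$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, its logarithm is at least $\pm aS_\theta-a^2V$ while $aH^*\le\frac12$. Summing over the sign and over $n$ shows that $\theta$ fails $(H,j)$ with probability at most $2e^{-\ell_j}$.

The number $\sigma(\theta)$ is not random, and there are at most $2^j(T+2)$ hats of level $j$. The total failure probability is therefore at most $2e^{-\ell_0}+\sum_j6\cdot2^j(T+2)e^{-\ell_j}\le\alpha$. ∎

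REMARK. In a supercritical process the trend must be removed with exponentially small error. A union bound over a fine enough grid of growth rates would ruin the critical values. In (5) each candidate supplies its own growth rate, so no such union is taken.

**3. The linear programs.** Define

$$\gamma^-(u)=\inf_{(\mu,\varphi)\in\mathscr D}\varphi(u),\qquad\gamma^+(u)=\sup_{(\mu,\varphi)\in\mathscr D}\varphi(u),\tag{6}$$

with $\inf\varnothing=\infty$ and $\sup\varnothing=0$. Theorem 2.1 gives (2). The *width* is $(\gamma^+-\gamma^-)_+$.

For fixed $H$, the critical values do not involve $\theta$, and

$$\int_0^xH\lambda_\theta\,dt=\int_0^xH\mu\,dt+\int_0^x\varphi(v)\sum_{t_i\le x-v}H(t_i+v)\,dv$$

is linear in $\theta$. The condition $\sigma(\theta)=\sigma$ is linear too. It reads $\int_0^Te^{-\sigma u}\varphi(u)\,du=1$ if $\sigma>0$, and $\Phi(T)\le1$ if $\sigma=0$. Thus (6) is a family of infinite-dimensional linear programs indexed by one number $\sigma$, which plays the part of the unknown mode in [13]. Discarding constraints preserves coverage.

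**4. Rate of convergence.**

THEOREM 4.1. *Let $\theta$ satisfy* A1 *and* A2, *with any value of $\int\varphi$ in $[0,\infty]$. Fix $U<\infty$ and $\varepsilon,\delta>0$. There is a constant $C$ such that, for all large $T$, the following holds with $\mathbf P_\theta$-probability at least $1-\delta$. For all $u\in(0,U]$ and $h\in[T^{\varepsilon-1},T^{-\varepsilon}]$,*

$$\gamma^-(u)\ge\varphi(u+h)-C\sqrt{\frac{\log T}{Th}}\tag{7}$$

*and, if $u>h$,*

$$\gamma^+(u)\le\varphi(u-h)+C\sqrt{\frac{\log T}{Th}}.\tag{8}$$

The envelope does not depend on $h$, so we may choose $h$ to suit $\varphi$.

COROLLARY 4.2. *Let $\theta$ satisfy* A1 *and* A2, *and let $J$ be a compact subset of $(0,\infty)$.*

(i) *Suppose that, for some $C_0$ and $\varrho>0$, $|\varphi(x)-\varphi(u)|\le C_0|x-u|^\varrho$ for all $u\in J$ and $x>0$. Then*

$$\sup_J(\gamma^+-\gamma^-)_+=O_P\big((\log T/T)^{\varrho/(1+2\varrho)}\big).$$

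(ii) *With no smoothness assumption, $\int_J(\gamma^+-\gamma^-)_+=O_P((\log T/T)^{1/3})$.*

For (i), take $h=(\log T/T)^{1/(1+2\varrho)}$. For (ii), take $h=(\log T/T)^{1/3}$ and note that $\int_J\{\varphi(u-h)-\varphi(u+h)\}\,du\le2h\varphi(0)$.

THEOREM 4.3. *Let $\theta$ satisfy* A1–A3, *and let $J\subset(0,\infty)$ be a compact interval of positive length. There is $c>0$ such that any measurable envelopes $\tilde\gamma^\pm$ satisfying* (2) *throughout $\Theta$ for each $T$ obey*

$$\liminf_{T\to\infty}\mathbf P_\theta\Big\{\sup_J(\tilde\gamma^+-\varphi)\ge c(\log T/T)^{1/3}\Big\}\ge1-\alpha.$$

*Their maximal width on $J$ is thus at least $c(\log T/T)^{1/3}$ with probability at least $1-2\alpha-o(1)$.*

Both theorems are proved in the Appendix. The idea for Theorem 4.1 is as follows. The ideal weight $H$ is a local average of past innovations $dN-\lambda_\theta\,dt$. It cannot be observed, but up to a harmless drift it is an absolutely convergent combination of the weights (5). Every candidate in $\mathscr D$ has therefore been tested against it implicitly. Its inner product with the error in the candidate's intensity is a multiple of a local average of the error in the kernel, plus a remainder. Monotonicity makes the remainder small for all candidates at once.

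**5. Earthquake aftershocks.** The modified Omori law $\varphi(u)=K(c+u)^{-q}$ satisfies A3 for all $K,c,q>0$. Take any bounded nonincreasing background with a positive limit, and $\alpha<\frac12$. By Corollary 4.2 and Theorem 4.3, the best order of maximal width on a compact interval of positive lags is exactly $(\log T/T)^{1/3}$, and (6) attains it.

The number of events is of order $T$ in the subcritical case and grows exponentially in the supercritical case (Lemma A.3). The extra events do not improve the rate. Informally, each one is another opportunity to observe triggering, but it also raises the intensity against which triggering must be detected.

Every law with $q\le1$ is nonintegrable. The exponent fitted in [13] to the overall rate of the Morgan Hill sequence was $0.554$. That is not an estimate of the kernel, but it is a reason not to assume integrability in advance.

**6. Discussion.**

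6.1. *Testing.* Rejecting a submodel when it misses $\mathscr D$ gives a level $\alpha$ test for every $T$. Examples are Omori's law and the Poisson hypothesis $\varphi=0$. The integral $\int\gamma^-$ is a lower confidence bound for $\int\varphi$. Under A2, (7) shows that it exceeds any fixed number below $\int\varphi$ with probability tending to 1. Self-excitation and supercriticality can thus be detected consistently despite an unknown decaying background.

6.2. *Limitations.* The constants in Theorem 4.1 depend on $\theta$. Optimality is proved for the maximal width under A3, and not for other exponents $\varrho$ or for the integrated width. The rate theorem uses all the constraints (5), and we do not analyze a finite discretization. Magnitudes and locations are not modeled.

## APPENDIX

**Proof of Theorems 4.1 and 4.3.** The true $\theta$ satisfies A1 and A2, $\lambda=\lambda_\theta$, and $\mathscr F_t$ is the history of $N$. We take $U$ to be a positive integer and $T$ large, and put $L=\log T$ and $\tau=T/3$.

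Lebesgue norms are $|\cdot|_p$, moments are $\|\cdot\|_p$, and TV is total variation. Constants in $\lesssim$ do not depend on $T$ or on the time, lag, hat or candidate in question. For nonrandom $A$, write $X\prec A$ if $\|X\|_p\le C_{p,\epsilon}T^\epsilon A$ for all $p$ and all $\epsilon>0$. This relation is preserved by sums, by products and by maxima over polynomially many variables.

A.1. *Notation and moments.* Let $dM=dN-\lambda\,dt$ and

$$d\xi=dN-(\varphi*dN)\,dt=\mu\,dt+dM.$$

Let $r=\sum_{n\ge1}\varphi^{*n}$ and $R(x)=1+\int_0^xr$. As in [1], for a function or signed measure $\chi$ on $(0,\infty)$,

$$\chi*dN=e_\chi*d\xi,\qquad e_\chi=\chi+\chi*r,\qquad e_\chi-\varphi*e_\chi=\chi.\tag{9}$$

We treat two cases together.

*Case* I: $\Phi(\infty)\le1$. Put $s=0$, $\beta=1/T$, $m=R(T)$ and $\rho(u)=R(u)$.

*Case* II: $\Phi(\infty)>1$. Define $s>0$ by $\hat\varphi(s)=1$, and put $\beta=s/2$, $m=1$ and $\rho(u)=e^{-\beta u}$.

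In both cases $e^{2\beta t}\asymp e^{st}$ on $[0,T]$. Let $w(t)=me^{2\beta t}$.

In Case I, $R$ is the renewal function of a possibly defective law. The measure $dR$, with its unit atom at 0, gives mass at most $R(y)$ to any interval of length $y$. Also $\int_{[0,y]}\{1-\Phi(y-t)\}\,dR(t)=1$. This identity, its integral over $y\le x$ (compare [9]) and subadditivity give, for $x\ge y>0$,

$$R(x)\le\frac{2x}{y}R(y),\qquad R(x)\lesssim1+x,\qquad1-\Phi(x)\le\frac1{R(x)}\le\frac1x\int_0^x(1-\Phi).\tag{10}$$

Moreover $r\le R(1)\sum_{n\ge0}\varphi(n)\lesssim1$. In Case II, this last bound applied to $e^{-su}\varphi(u)$ gives $r(u)\lesssim e^{su}$. So in both cases, for $t\le T$,

$$R(t)+\sup_{u\le t}r(u)\lesssim w(t),\qquad\int_0^tr(t-y)^2w(y)\,dy\lesssim w(t)^2.\tag{11}$$

We use the Burkholder–Rosenthal inequality (see [17]): for predictable $G$ and $p\ge2$,

$$\Big\|\sup_x\Big|\int_0^xG\,dM\Big|\Big\|_p\lesssim\Big\|\int G^2\lambda\Big\|_{p/2}^{1/2}+\Big(\mathbf E\int|G|^p\lambda\Big)^{1/p}.\tag{12}$$

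For $G\ge0$, Hölder's inequality gives $(\int G^2\lambda)^{1/2}\le\int G\lambda+(\int G^p\lambda)^{1/p}$, and hence

$$\Big\|\int G\,dN\Big\|_p\lesssim\Big\|\int G\lambda\Big\|_p+\Big(\mathbf E\int G^p\lambda\Big)^{1/p}.\tag{13}$$

LEMMA A.1. *Let $p\ge2$.*

(a) *Given $\mathscr F_x$, the count and the supremum of $\lambda$ on $(x,x+U+1]$ have conditional $L^p$ norm $\lesssim\lambda(x+)$.*

(b) *$\|\lambda(t)\|_p\lesssim w(t)$ for $t\le T$, and $\sup_{t\le T}\{\lambda(t)+N[t-1,t]\}/w(t)\prec1$.*

(c) *For nonrandom $a$, $\|\sup_{x\le T}|\int_0^xa\,dM|\|_p\lesssim\sqrt m\,(|e^{\beta\cdot}a|_2+|e^{\beta\cdot}a|_p)$.*

PROOF. Monotonicity gives

$$\lambda(y)\le\lambda(x+)+\varphi(0)N(x,y),\qquad y>x.\tag{14}$$

After time $x$, then, $N$ is dominated by a linear birth process with immigration rate $\lambda(x+)\ge\inf\mu$. This proves (a). By (9), $\lambda=\mu+r*\mu+r*dM$. Hence $\mathbf E\lambda\lesssim w$, and (11) and (12) give the first part of (b) by induction over $p=2,4,8,\dots$. The second part follows from (a) at integer times. Part (c) follows from (b) and (12). ∎

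A.2. *The resolvent.* In Case I let $[\chi]=\int\rho\,d|\chi|+m|\hat\chi(0)|$. In Case II let $[\chi]=\int\rho\,d|\chi|$ if $\hat\chi(s)=0$, and $[\chi]=\infty$ otherwise. In both cases $[\chi^s]\lesssim\int\rho\,d|\chi|$. Define

$$\Psi_\chi=\frac{\hat\chi}{1-\hat\varphi},\qquad f_\chi(u)=e^{-\beta u}(\chi*r)(u),\qquad g_\chi(t)=e^{-\beta t}(e_\chi*\mu)(t).$$

Write $\delta_v$ for the unit mass at $v$.

LEMMA A.2. *Suppose $[\chi]<\infty$. On the line $\operatorname{Re}z=\beta$, $\Psi_\chi$ is the Fourier transform of $e^{-\beta\cdot}e_\chi$, and $|\Psi_\chi|\lesssim[\chi]$. For $q=2,\infty$,*

$$|f_\chi|_q\lesssim[\chi],\qquad|g_\chi|_q\lesssim\beta^{-1/2}[\chi]\lesssim\sqrt T\,[\chi].$$

*If $\chi=\delta_v^s-\delta_{v'}^s$ with $v,v'\in(0,1]$, then on that line also $|\Psi_\chi(z)|\lesssim|v-v'|(1+|z|)$.*

PROOF. *Case* I. Write $\varphi=\int1_{(0,v]}\,\nu(dv)$ a.e., with $\nu\ge0$. Then

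$$1-\hat\varphi(z)=1-\Phi(\infty)+\int vF(zv)\,\nu(dv),\qquad F(y)=\int_0^1(1-e^{-yx})\,dx.$$

If $y\ne0$ lies in the closed first quadrant, then $\operatorname{Re}F(y)>0$ and $\operatorname{Im}F(y)\ge0$. Since $F(y)\sim y/2$ at 0 and $F\to1$ at infinity, $\operatorname{Re}F+\operatorname{Im}F\gtrsim\min(1,|y|)$ there. By conjugate symmetry and (10),

$$|1-\hat\varphi(z)|\gtrsim1-\Phi(\infty)+\int\varphi(u)\min(1,|z|u)\,du=|z|\int_0^{1/|z|}(1-\Phi)\ge\frac1{R(1/|z|)}.$$

Now $|\hat\chi(z)|\le|\hat\chi(0)|+\int\min(2,|z|u)\,d|\chi|$. Also $R(1/|z|)\le m$ and $\min(2,|z|u)R(1/|z|)\le2R(u)$. Thus $|\Psi_\chi|\lesssim[\chi]$. All the transforms converge absolutely on the line.

*Case* II. For $x>0$, $e^{-xu}\varphi(u)$ is strictly decreasing where it is positive, so its sine transform is positive at positive frequencies. Hence $1-\hat\varphi$ has no nonreal zero in $\operatorname{Re}z>0$. Its only real zero is the simple zero $s$, and $|\hat\varphi(z)|\le2\varphi(0)/|z|$. Therefore $|1-\hat\varphi|\gtrsim1$ on the line, which gives $|\Psi_\chi|\lesssim[\chi]$. Because $\hat\chi(s)=0$, $\Psi_\chi$ is bounded and analytic to the right of the line. The Laplace transforms $\Psi_\chi\hat\varphi$ of $\chi*r$ and $\Psi_\chi\hat\mu$ of $e_\chi*\mu$ thus lie in the Hardy space $H^2$ of that half-plane. By the Paley–Wiener theorem their boundary values are the Fourier transforms of $f_\chi$ and $g_\chi$.

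In both cases $|e^{-\beta\cdot}\varphi|_2\lesssim1$ and $|\hat\mu(z)|\lesssim1/|z|$, so Plancherel's theorem gives the bounds for $q=2$. Those for $q=\infty$ follow by the Cauchy–Schwarz inequality from

$$\chi*r=\chi*\varphi+\varphi*(\chi*r),\qquad e_\chi*\mu=\chi*\mu+\varphi*(e_\chi*\mu).$$

For the last assertion, in Case I we have $|\hat\chi(z)|\le|v-v'||z|$ and $R(1/|z|)\lesssim1+1/|z|$. In Case II we have $|\hat\chi(z)|\lesssim|v-v'|(1+|z|)$. ∎

A.3. *Growth of $N$.* Put $\bar N(x)=\int_{x-1}^xN(y)\,dy$.

LEMMA A.3. *In Case* I, *$\mathbf P\{N(x)\le xR(x)/A\}\le3e^{-c\sqrt A}$ for some $c>0$ and all $x\ge A\ge1$. In Case* II, *almost surely $\bar N(x)=We^{sx}+O(e^{0.55sx})$ with $0<W<\infty$.*

PROOF. The process is a superposition of independent clusters, founded at Poisson rate $\mu$ [12].

*Case* I. The size of a cluster at age $y$ has mean $R(y)$. By (9) its variance is $\int_0^yR(y-t)^2r(t)\,dt$, so its second moment is at most $R(y)^3$. Let $a=A/(xR(x))\le1$, and choose $y\le x/2$ with $R(y)=\min\{R(x/2),a^{-1/2}\}$. Count only clusters founded before $x/2$, each up to age $y$. Since $1-e^{-z}\ge z-z^2/2$,

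$$-\log\mathbf Ee^{-aN(x)}\gtrsim x\{aR(y)-a^2R(y)^3/2\}\gtrsim axR(y)\gtrsim\sqrt A,$$

the last step by (10). Apply Markov's inequality.

*Case* II. Here the bounds of Lemmas A.1(c) and A.2 hold on the whole time axis. The function $W(x)=e^{-sx}\bar N(x)$ has derivative $e^{-sx}(\psi*dN)(x)$, where $\psi(u)=1_{(0,1]}(u)-s\min(u,1)$. Since $\hat\psi(s)=0$, those lemmas and (9) give $\mathbf E|W'(x)|\lesssim e^{-sx/2}$. Thus $\mathbf E\int e^{0.45sx}|W'(x)|\,dx<\infty$. This gives the expansion, and $W(x)\to W$ in $L^1$.

The Laplace transform of $\mathbf E\,dN$ is $\hat\mu/(1-\hat\varphi)$, which has a pole at $s$, so $\mathbf EW>0$. None of this used $\inf\mu>0$. It therefore applies to the clusters founded at rate $\inf\mu$ in any one interval $(n,n+1]$. These families are independent, and each has a positive limit with the same positive probability. Hence $W>0$ almost surely. ∎

Call $\theta_1=(\mu_1,\varphi_1)\in\Theta$ *admissible* if it passes the tests defining $\mathscr D$ with $\alpha$ replaced by $\min(\alpha,1/T)$. Every member of $\mathscr D$ is admissible. By Theorem 2.1 and Lemmas A.1 and A.3, for large $T$ there is an event $\Omega$ of probability at least $1-\delta$ on which the following hold, with constants depending on $\delta$.

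- $\theta$ is admissible, $N(1)\le L$, and $Y:=\int_0^{\tau-U}e^{-st}\,dN\gtrsim Tm$.
- In Case I, $N(T)\lesssim Tm$, and $N(x)\gtrsim xR(x)/L$ for $L\le x\le T$.
- In Case II, $W\asymp1$ and $|\bar N(x)-We^{sx}|\lesssim e^{0.55sx}$ for $x\ge0$. The first $\lceil L^2\rceil+1$ events precede $T$ and are more than $1/T$ apart.

For the second item, take $A=L$ and a union over $x=2^iL$. In Case II, $Y\ge s\int_0^{\tau-U}W(t)\,dt$, and by (14) the spacing condition fails with probability $O(L^4/T)$.

On $\Omega$, all our weights satisfy $V+H^*\le e^{CT}$. Take in (3) the largest $a_n$ not exceeding $\min\{T,1/(2H^*),\sqrt{(j+L)/V}\}$. Then $\log(n+2)\lesssim L$. The critical values used for admissibility are therefore at most a constant times

$$\bar B_j(H,x)=\sqrt{(j+L)V(H,x)}+(j+L)\{H^*(x)+1/T\}.$$

We omit $x$ when $x=\tau$.

A.4. *Preliminary bounds on candidates.* For admissible $\theta_1$ let $\lambda_1=\lambda_{\theta_1}$, $\Lambda_1(x)=\int_0^x\lambda_1$, $\Phi_1(x)=\int_0^x\varphi_1$ and $\Delta=(\varphi_1-\varphi)1_{(0,T]}$.

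LEMMA A.4. *On $\Omega$, uniformly over admissible $\theta_1$:*

(a) *$|\Lambda_1(x)-N(x)|\lesssim\sqrt{LN(x)}+L$ for $x\le T$, $\int_0^1\mu_1\lesssim L$ and $\Phi_1(1)\lesssim1$.*

(b) *$\sum_{1\le n\le T}\varphi_1(n)\rho(n)\lesssim L^7$.*

(c) *In Case* I, *$|\hat\Delta(0)|\lesssim L^9/m$. In Case* II, *$|\hat\Delta(s)|+|\sigma(\theta_1)-s|\lesssim e^{-0.4sT}$.*

PROOF. The test $(1,0)$ gives the first two bounds in (a). The third follows from $\Phi_1(1)N(T-1)\le\Lambda_1(T)$. In the rest of the proof, $\hat\varphi_1$ is the transform of $\varphi_11_{(0,T]}$. By monotonicity $\Phi_1(T)\lesssim T$ and

$$\Lambda_1(x)=O(L(1+x))+\int_0^x\varphi_1(v)N(x-v)\,dv.\tag{15}$$

*Case* I. Let $L^2/T\le z\le1/L$ and $\tilde N=z\int_0^Te^{-zx}N(x)\,dx$. Then $\tilde N\gtrsim N(1/z)\gtrsim R(1/z)/(zL)$. Integrate (15) against $ze^{-zx}$ over $(0,T]$. The convolution contributes $\hat\varphi_1(z)\tilde N$, with error at most $\Phi_1(T)N(T)e^{-zT}\lesssim1$. By (a), Jensen's inequality and (10),

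$$|1-\hat\varphi_1(z)|\lesssim\frac L{z\tilde N}+\sqrt{\frac L{\tilde N}}\lesssim\frac{L^2}{R(1/z)}.\tag{16}$$

For $2L\le v\le T/L^2$, monotonicity now gives

$$v\varphi_1(v)\lesssim\hat\varphi_1(1/v)-\hat\varphi_1(2/v)\lesssim L^2/R(v).$$

Below this range use $\varphi_1(v)\le\Phi_1(1)$, and above it use $\varphi_1(v)\le\varphi_1(T/L^2)$. We obtain $\varphi_1(v)\lesssim L^6/(vR(v))$ on $[1,T]$, which proves (b).

With $z=L^2/T$, (10) gives $0\le\Phi_1(T)-\hat\varphi_1(z)\le z\int_0^Tv\varphi_1\lesssim L^9/m$. By (16), $|\Phi_1(T)-1|\lesssim L^9/m$. The same holds for $\theta$, and (c) follows.

*Case* II. Part (b) follows from $\varphi_1(n)\le\Phi_1(1)$. Average (15) over $x\in[T-1,T]$, use (a), and substitute the expansion of $\bar N$. The result is

$$|\hat\varphi_1(s)-1|\lesssim Te^{-0.45sT}.\tag{17}$$

The same holds for $\theta$, which bounds $\hat\Delta(s)$.

To locate $\sigma(\theta_1)$ we must exclude kernels concentrated near lag 0. Let $b=b_{j,0}$ with $\eta=2^{-j}\in(1/(2T),1/T]$, and let $n=\lceil L^2\rceil$. Up to time $t_{n+1}$, the weight $b*dN$ is at most 1 and vanishes at every event. Its test gives

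$$\tfrac12n\Phi_1(\eta/2)\le\int_0^{t_{n+1}}(b*dN)\lambda_1\,dt\lesssim L.$$

Hence $\Phi_1(\eta/2)\le\frac14$. It follows that $-\hat\varphi_1'(z)\ge\eta/8$ whenever $z\ge0$ and $\hat\varphi_1(z)\ge\frac12$. With (17), this yields $|\sigma(\theta_1)-s|\lesssim T^2e^{-0.45sT}$. ∎

Put $D=\lambda_1-\lambda$. On $\Omega$, for every admissible $\theta_1$ and every hat $b$ of level $j$,

$$\Big|\int_0^\tau H_b^sD\,dt\Big|\le|S_\theta(H_b^s,\tau)|+|S_{\theta_1}(H_b^s,\tau)|\lesssim\bar B_j(H_b^s).\tag{18}$$

In Case I this is immediate. In Case II, $N(t)\lesssim e^{st}$, so Lemma A.4(c) gives $\sup_{t\le\tau}|H_b^{\sigma(\theta_1)}-H_b^s|\lesssim Te^{-0.4sT}$. Also $N(\tau)+\Lambda_1(\tau)\lesssim e^{sT/3}$. Replacing $\sigma(\theta_1)$ by $s$ therefore changes each of $S_{\theta_1}$, $\sqrt V$ and $H^*$ by less than $1/T$. The same is true for $\theta$.

A.5. *Size of the critical values.* Fix $\varepsilon\in(0,1/8)$. Let $\mathscr K$ be the set of hats supported in $[0,U]$ with half-width $h\in[1/T,T^{-2\varepsilon}]$. It has $O(T)$ members.

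LEMMA A.5. (a) *If $b$ has level $j$ and center in $[n,n+1)$, then $\bar B_j(H_b^s)\prec(1+j)m\sqrt T\rho(n)$. In Case* I, *$\bar B_0(b_0*dN)\prec m^2\sqrt T$.*

(b) *For large $T$, with probability at least $1-\delta$, every $k\in\mathscr K$, of level $j$ and half-width $h$, satisfies $\bar B_j(H_k^s)\lesssim m(\sqrt{LTh}+T^{2\varepsilon})$.*

PROOF. Suppose $X(t)=e^{\beta t}g(t)+(a*dM)(t)$, where $|e^{-\beta\cdot}a|_q\lesssim A$ and $|g|_q\lesssim A\sqrt T$ for $q=2,\infty$. We claim that

$$V(e^{-s\cdot}X,\tau)\prec m^2TA^2.\tag{19}$$

By Lemma A.1(c), $\|e^{-\beta t}(a*dM)(t)\|_p\lesssim A\sqrt m$. Therefore

$$\int_0^\tau e^{-2st}X^2\lambda\lesssim m\sup(\lambda/w)\int_0^\tau e^{-2\beta t}X^2\prec m^2TA^2.$$

For $G=e^{-2st}X^2$, the last term of (13) is $\lesssim TA^2(Tm)^{1/p}$, because $m\lesssim T$. Taking $p$ large proves (19).

By (9) and Lemma A.2, (19) applies to $b^s*dN$ with $A=\rho(n)$, and in Case I to $b_0*dN$ with $A=m$. Lemma A.1(b) gives $(H_b^s)^*\prec me^{-sn}\le m\rho(n)$, and in Case I $(b_0*dN)^*\prec m$. This proves (a).

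For (b), put $Z_k=k*dM$. Since $[k^s]+\hat k(s)\lesssim h$, (19) applies to $k^s*dN-Z_k$ with $A=h$. As $h\le T^{-2\varepsilon}$, this part contributes $O(m^2Th)$ to $V$, for all $k$, with probability tending to 1. It remains to bound the sum over $0\le n\le\tau$ of

$$V_n=\int_{(n,n+1]}e^{-2st}Z_k^2\,dN.$$

By (13) and Lemma A.1, $V_n\prec m^2$.

The variable $Z_k(t)$ is a martingale integral over an interval $(x_1,x_2]$ of length at most $2h$. Condition on $\mathscr F_{x_1}$ and write $l=\lambda(x_1+)$. Lemma A.1(a) and (12) give

$$\mathbf EZ_k^2\lesssim hl,\qquad\mathbf EZ_k^4\lesssim hl^2,\qquad\mathbf EN(x_1,x_2]^2\lesssim hl^2.$$

Also $\mathbf E\{\lambda(t)\mid\mathscr F_{x_2}\}\lesssim l+N(x_1,x_2]$. By the Cauchy–Schwarz inequality, $\mathbf E\{Z_k(t)^2\lambda(t)\mid\mathscr F_{x_1}\}\lesssim hl^2$. With $n'=(n-U)_+$ we obtain

$$E_n:=\mathbf E(V_n\mid\mathscr F_{n'})\lesssim he^{-2sn}\lambda(n'+)^2.$$

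The sum $\sum_ne^{-2sn}\lambda(n'+)^2$ does not depend on $k$ and has mean $O(Tm^2)$. So $\sum E_n\lesssim m^2Th$ for all $k$, with probability at least $1-\delta/2$.

Let $A=T^\varepsilon m^2$. Along each residue class of $n$ modulo $U+1$, the partial products of $\exp\{(V_n\wedge A-2E_n)/A\}$ form a supermartingale. The sum of $V_n\wedge A-2E_n$ over the class thus exceeds $3AL$ with probability at most $T^{-3}$. With probability tending to 1, no $V_n$ exceeds $A$. A union bound gives $V(H_k^s,\tau)\lesssim m^2(Th+LT^\varepsilon)$ for all $k$. Together with $(H_k^s)^*\prec m$, this proves (b). ∎

A.6. *The innovation weight.* For $k\in\mathscr K$ of level $j$ and half-width $h$, define

$$\tilde k(u)=k(u)-\int_0^\infty e^{-sv}\varphi(v)k(u+v)\,dv\quad(u>0),\qquad Z=\tilde k*dM.$$

The function $\tilde k$ is supported in $[0,U]$, with $|\tilde k|_1\lesssim h$ and $|\tilde k|_\infty+\mathrm{TV}(\tilde k)\lesssim1$. By (9),

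$$\int e^{-su}\tilde k(u)e_\Delta(u)\,du=\int e^{-su}k(u)\Delta(u)\,du=:I_k.\tag{20}$$

LEMMA A.6. *There is $\Xi_k\prec mh\sqrt T$ such that, on $\Omega$, all admissible $\theta_1$ satisfy*

$$\Big|\int_0^\tau e^{-st}ZD\,dt\Big|\lesssim\bar B_j(H_k^s)+\Xi_k.$$

PROOF. We have $Z=(k-\psi)*dN-\tilde k*\mu$, where $\psi=(k-\tilde k)+\varphi*\tilde k$.

The function $\tilde k*\mu$ has supremum and variation $O(h)$. By Lemma A.4(a), $|\int_0^xD|\lesssim\sqrt{LTm}\,e^{sx/2}$. Integration by parts bounds the contribution of $\tilde k*\mu$ by $O(h\sqrt{LTm})$.

Let $\varphi_{[n]}=\varphi((n-U-1)_+)$. In the two convolutions that make up $\psi$, place one derivative on the monotone factor and a second on $k$ or $\tilde k$. This shows that $\psi$ is Lipschitz on $(0,\infty)$ and that, on $[n,n+1]$,

$$\sup|\psi|+\mathrm{TV}(\psi)\lesssim h\varphi_{[n]},\qquad\mathrm{TV}(\psi')\lesssim\varphi_{[n]}.$$

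Let $\psi_T=\sum c_bb$ be the Faber–Schauder series of $\psi$ on $[0,\lfloor T\rfloor]$. Its level 0 coefficients are the values of $\psi$ at the integers, and the others are midpoint second differences. The hats of level $i$ centered in $[n,n+1)$ therefore have

$$\sum|c_b|\lesssim\varphi_{[n]}\min(h,2^{-i}).\tag{21}$$

On $(0,\tau]$,

$$k-\psi=k^s-\sum c_bb^s+d\,b_0,\qquad d=\frac{\hat k(s)-\hat\psi_T(s)}{\hat b_0(s)}.$$

Apply (18) term by term. The first term gives $\bar B_j(H_k^s)$. By (21), Lemma A.5(a) and Minkowski's inequality, the series gives a variable

$$\prec m\sqrt T\sum_i(1+i)\min(h,2^{-i})\sum_{n\le T}\varphi_{[n]}\rho(n)\prec mh\sqrt T.$$

Here we used Lemma A.4(b) for $\theta$.

The transform of $k-\psi=\tilde k-\varphi*\tilde k$ at $s$ is $O(h)\{1-\hat\varphi(s)\}$. That of $\psi-\psi_T$ is $O(h\sum_{n\ge\lfloor T\rfloor}\varphi_{[n]}e^{-sn})$. In Case I, then, $|d|\lesssim h\{1-\Phi(T/2)\}\lesssim h/m$. The test of $b_0*dN$ bounds the last term by a multiple of $|d|\bar B_0(b_0*dN)\prec mh\sqrt T$. In Case II, $|d|\lesssim he^{-sT}$ and $\int_0^\tau|D|\lesssim e^{s\tau}$, so the last term is $O(h)$. ∎

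A.7. *The remainder.* Put $\vartheta_x(t)=\tilde k(t-x)e^{-st}1\{t\le\tau\}$. For a finite signed measure $\chi$ on $(0,T]$, let

$$K_\chi(x,y)=\int\vartheta_x(y+u)\,e_\chi(du).$$

By (9), pathwise,

$$\int_0^\tau e^{-st}Z(t)\,(\chi*dN)(dt)=\iint K_\chi(x,y)\,dM(x)\,d\xi(y)=\sum_iK_\chi(t_i,t_i)+\mathscr R(\chi),\tag{22}$$

where $\mathscr R(\chi)=\int a\,dM+\int X\,dM$, with

$$a(x)=\int K_\chi(x,y)\mu(y)\,dy,\qquad X(x)=\int_{y<x}\{K_\chi(x,y)+K_\chi(y,x)\}\,dM(y).$$

The functional $\mathscr R$ is linear.

LEMMA A.7. *For $p\ge2$, $\|\mathscr R(\chi)\|_p\lesssim m\sqrt T\,A(A'/A)^{1/p}$ in each of these cases:*

(a) *$\chi=(1_{(n,v]})^s$ with $n\le v\le n+1$, and $A=A'=h\rho(n)$;*

(b) *$\chi=\delta_v^s$, and $A=A'=\rho(v)$;*

(c) *$\chi=\delta_v^s-\delta_{v'}^s$ with $v,v'\le1$, and $A=1$, $A'=|v-v'|^{1/2}$;*

(d) *$\chi=b_0$ in Case* I, *and $A=A'=hm$.*

PROOF. Let $\vartheta_x^\circ(t)=e^{\beta(x+t)}\vartheta_x(t)$. Then $|\vartheta_x^\circ(t)|\lesssim|\tilde k(t-x)|$ and $\mathrm{TV}(\vartheta_x^\circ)\lesssim1$. Define

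$$K^\circ(x,y)=e^{\beta(x+y)}K_\chi(x,y)=\int\vartheta_x^\circ(y+u)e^{-\beta u}e_\chi(du),\qquad a^\circ(x)=e^{\beta x}a(x)=\int\vartheta_x^\circ g_\chi.$$

Lemma A.2 and Young's inequality give

$$|K^\circ|_\infty\lesssim A,\qquad\sup_x|K^\circ(x,\cdot)|_2\lesssim A',\qquad|a^\circ|_\infty\lesssim A\sqrt T,\qquad|a^\circ|_2\lesssim A'\sqrt T,$$

except for the two $L^2$ bounds in case (c). These follow from Plancherel's theorem and the last assertion of Lemma A.2. Indeed, with $z=\beta+i\omega$,

$$|K^\circ(x,\cdot)|_2^2\lesssim\int\frac{|\Psi_\chi(z)|^2}{1+\omega^2}\,d\omega\lesssim|v-v'|,\qquad|g_\chi|_2^2\lesssim\int\frac{|\Psi_\chi(z)|^2}{|z|^2}\,d\omega\lesssim T|v-v'|.$$

Lemma A.1(c), with interpolation between $L^2$ and $L^\infty$, now bounds $\int a\,dM$ as required.

Let $\kappa(x)$ be the $L^2$ norm of $K^\circ(x,y)+K^\circ(y,x)$ over $y<x$. It vanishes for $x>\tau$. Since $K^\circ(y,x)=0$ for $y<x-U$, we have $\kappa\lesssim A$. Also $\int\kappa^2\lesssim TA'^2$. By Lemma A.1(c) and interpolation,

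$$\|X(x)\|_{2p}\lesssim\sqrt m\,e^{-\beta x}A\{\kappa(x)/A\}^{1/p}.$$

Inequality (12) gives

$$\Big\|\int X\,dM\Big\|_p\lesssim\Big(\int\|X\|_{2p}^2\|\lambda\|_p\,dx\Big)^{1/2}+\Big(\int\|X\|_{2p}^p\|\lambda\|_2\,dx\Big)^{1/p}.$$

By Lemma A.1(b) and Jensen's inequality, both terms are $\lesssim m\sqrt T\,A(A'/A)^{1/p}$. ∎

LEMMA A.8. *There is $\Xi_k'\prec m\sqrt T$ such that, on $\Omega$, all admissible $\theta_1$ and all $\eta\in(0,1]$ satisfy*

$$|\mathscr R(\Delta)|\le\Xi_k'\{h+h\varphi_1(\eta)+\Phi_1(\eta)\}.$$

PROOF. For $n\le v\le\min(n+1,T)$ let $G_n(v)=\int_n^v\mathscr R(\delta_u^s)\,du$. Use Lemma A.7(a) on a grid of mesh at most $1/T\le h$, and A.7(b) between grid points. This gives

$$\sup_v|G_n(v)|\prec m\sqrt T\,h\rho(n).\tag{23}$$

The derivative of $G_0(v)/v$ is $v^{-2}\int_0^v\mathscr R(\delta_v^s-\delta_u^s)\,du$. By Lemma A.7(c) its $L^p$ norm is $\lesssim m\sqrt T\,v^{1/(2p)-1}$, which is integrable. Hence

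$$\sup_{v\le1}|G_0(v)|/v\prec m\sqrt T.\tag{24}$$

By linearity,

$$\mathscr R(\Delta)=\int_0^T\Delta(v)\mathscr R(\delta_v^s)\,dv+\frac{\hat\Delta(s)}{\hat b_0(s)}\mathscr R(b_0).$$

In Case I, Lemmas A.4(c) and A.7(d) bound the last term by a variable $\prec mh\sqrt T$. In Case II, $|Z(t)|\lesssim e^{st}$ on $\Omega$. Then (22) gives $|\mathscr R(b_0)|\lesssim N(\tau)\lesssim e^{sT/3}$, and the last term is exponentially small.

A nonnegative nonincreasing function on $(n,n+1]$ is a mixture of the indicators $1_{(n,v]}$. Its integral against $\mathscr R(\delta_v^s)$ is at most its supremum times $\sup|G_n|$ in absolute value. For $n=0$, it is also at most its mass times $\sup|G_0(v)|/v$. Use the first bound for $\varphi$, for $\varphi_1$ beyond lag 1, and for $\min\{\varphi_1,\varphi_1(\eta)\}$ on $(0,1]$. Use the second for $\{\varphi_1-\varphi_1(\eta)\}_+$, whose mass is at most $\Phi_1(\eta)$. Now (23), (24) and Lemma A.4(b) finish the proof. ∎

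A.8. *Proving Theorem* 4.1. On $(0,\tau]$ we have $D=(\mu_1-\mu)+\Delta*dN$.

Consider the background first. On $\Omega$, $\sup_{t\le1}|Z|\lesssim L$ and $\mu_1(1)\le\int_0^1\mu_1\lesssim L$. Moreover,

$$\int_0^xe^{-st}Z\,dt=\int e^{-su}\tilde k(u)\int_0^{(x-u)_+}e^{-sy}\,dM(y)\,du,$$

whose supremum over $x\le\tau$ is $\prec h\sqrt{mT}$ by Lemma A.1(c). Apply the second mean value theorem on $(1,\tau]$. It follows that $|\int_0^\tau e^{-st}Z(\mu_1-\mu)\,dt|$ is bounded, uniformly in $\theta_1$, by a variable $\prec1+h\sqrt{mT}$.

Next apply (22) to $\Delta$. By (20), the events up to time $\tau-U$ contribute exactly $YI_k$ to the diagonal sum. Each event in $(\tau-U,\tau]$ contributes $O(e^{-s\tau})$, because $\int_0^U|e_\Delta|\lesssim1$. Their total is $\prec m$.

Combine these facts with Lemmas A.5(b), A.6 and A.8, and divide by $Y\gtrsim Tm$. For large $T$, with probability at least $1-3\delta$,

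$$|I_k|\lesssim\{\sqrt L+\varphi_1(\eta)\}\sqrt{h/T}+T^{2\varepsilon-1}+T^{\varepsilon-1/2}\Phi_1(\eta)\tag{25}$$

for all admissible $\theta_1$, all $k\in\mathscr K$ and all $\eta\in(0,1]$. We have used $T^\varepsilon h\le\sqrt h$.

We apply (25) twice. First take $\eta=1$ and $k=b_{j,0}$, with half-width $h_0\asymp T^{\varepsilon-1/2}$. Since $\varphi_1(1)\le\Phi_1(1)\lesssim1$, we get $|I_k|\lesssim h_0$. As $\varphi$ is bounded, $\Phi_1(h_0/2)\lesssim h_0$, and so $\varphi_1(h_0/2)\lesssim1$.

Now take $\eta=h_0/2$. For every $k\in\mathscr K$ with $h\ge T^{4\varepsilon-1}$ we get $|I_k|\lesssim\sqrt{Lh/T}$, that is,

$$\frac{|\int e^{-sv}k(v)\{\varphi_1(v)-\varphi(v)\}\,dv|}{\int e^{-sv}k(v)\,dv}\lesssim\sqrt{\frac L{Th}}.\tag{26}$$

It suffices to prove the theorem for small $\varepsilon$. Replace $(\varepsilon,\delta,U)$ above by $(\varepsilon/5,\delta/3,\lceil U\rceil+1)$. For $u$ and $h$ as in (8), the interval $[u-h,u]$ contains the support of a hat with half-width in $(h/8,h/4]$. On that support, $\varphi_1-\varphi\ge\varphi_1(u)-\varphi(u-h)$. Thus (26) gives (8) on taking the supremum over $\mathscr D$. A hat in $[u,u+h]$ gives (7) in the same way. ∎

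A.9. *Proving Theorem* 4.3. We average likelihood ratios over many local alternatives, as in [8, 7]. The alternatives are chosen so that they perturb the intensity only through recent innovations.

Take $U>1+\max J$. By A3, $|\varphi'(u+v)|\gtrsim|\varphi'(u)|$ for $0\le v\le U+1$, and integration gives $\varphi(u+v)\gtrsim\varphi(u)$. There is therefore $c_1>0$ such that

$$\zeta(t):=c_1\lambda(n'+)\le\lambda(t),\qquad t\in(n,n+1],\quad n'=(n-U)_+.$$

Let $h=(c_0L/T)^{1/3}$, with $c_0$ to be chosen. Take $n_0\asymp1/h$ points $u_j\in J$, spaced $2h$ apart. With $a_0=\frac12\min_{[0,U]}|\varphi'|$, put

$$\kappa_j(u)=a_0(h-|u-u_j|)_+,\qquad\varphi_j=\varphi+\kappa_j-\varphi*\kappa_j.$$

We have $\varphi*\kappa_j\lesssim h^2\varphi$ and $(\varphi*\kappa_j)'=\varphi(0)\kappa_j+O(h^2|\varphi'|)$. For large $T$, then, $\theta_j=(\mu,\varphi_j)\in\Theta$ and $\varphi_j(u_j)\ge\varphi(u_j)+a_0h/2$. Furthermore,

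$$D_j:=\lambda_{\theta_j}-\lambda=\kappa_j*d\xi=\kappa_j*dM+\kappa_j*\mu.$$

Work under $\mathbf P_\theta$, and condition on $\mathscr F_{n'}$ for $t\in(n,n+1]$. The $\kappa_j$ do not overlap, so Lemma A.1(a) and (12) give

$$\mathbf ED_jD_l=O(h^4)\quad(j\ne l),\qquad\mathbf ED_j^2\lesssim h^3\zeta,\qquad\mathbf ED_j^4\lesssim h^5\zeta^2.$$

Let $\Gamma_{jl}=\int_0^TD_jD_l/\zeta\,dt$, and subtract from the integrand its conditional mean. The centered integrand is uncorrelated at times more than $U+1$ apart, so its integral has second moment $O(Th^5)=O(Lh^2)$. By Chebyshev's inequality, each of the following fails with probability $O(Lh)$:

$$|\Gamma_{jl}|\le\sqrt h\quad(j\ne l),\qquad\Gamma_{jj}\le\Gamma:=C_1c_0L+1.\tag{27}$$

Here $C_1$ does not depend on $c_0$. By (14), $|D_j(t)|\lesssim h\{\zeta(t)+N(n',n+1]\}$. Lemma A.1(a) then gives $\sup_{t\le T}|D_j|/\zeta\prec h$.

Define the predictable process

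$$G_j(t)=\frac{D_j(t)}{\zeta(t)}\,1\Big\{|D_j|\le\frac\zeta2\text{ on }(0,t],\ \int_0^t\frac{D_j^2}\zeta\le\Gamma\Big\}.$$

Let $A_j$ be the event that the indicator equals 1 at $T$. Then $\mathbf P_\theta(A_j^c)=O(Lh)$.

Given $N$, mark the events independently, with probabilities $\zeta(t_i)/\lambda(t_i)$. The marked events have intensity $\zeta$. Let

$$\mathscr L_j=\exp\Big(-\int_0^TG_j\zeta\,dt\Big)\prod_{\text{marked }t_i\le T}\{1+G_j(t_i)\}.$$

Since $(1+x)^4-1-4x\le9x^2$ for $|x|\le\frac12$, this is the terminal value of a martingale with mean 1 and $\mathbf E\mathscr L_j^4\le e^{9\Gamma}$. The product $\mathscr L_j\mathscr L_l\exp(-\int G_jG_l\zeta)$ is a stochastic exponential, so its mean is at most 1. Split the expectation according to whether $A_j$, $A_l$ and (27) all hold. For $j\ne l$ we get

$$\mathbf E\mathscr L_j\mathscr L_l\le e^{\sqrt h}+O\big(e^{9\Gamma/2}\sqrt{Lh}\big).$$

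Choose $c_0$ so that $e^{9\Gamma/2}\lesssim T^{1/10}$. The right side is then $1+o(1)$, and $\mathbf E\mathscr L_j^2=o(n_0)$. Hence $n_0^{-1}\sum_j\mathscr L_j\to1$ in $L^2$. By the Cauchy–Schwarz inequality, also $\max_j\mathbf E\mathscr L_j1_{A_j^c}\to0$.

On $A_j$, averaging over the marks gives

$$\mathbf E(\mathscr L_j\mid N)=\exp\Big(-\int_0^TD_j\,dt\Big)\prod_{t_i\le T}\frac{\lambda_{\theta_j}(t_i)}{\lambda(t_i)},$$

which is the likelihood ratio of $\mathbf P_{\theta_j}$ to $\mathbf P_\theta$ on $\mathscr F_T$.

Let $E$ be the event that $\tilde\gamma^+(u_j)<\varphi(u_j)+a_0h/2$ for all $j$. On $E$ the envelope misses every $\varphi_j$, so $\mathbf P_{\theta_j}(E)\le\alpha$. Therefore

$$\mathbf P_\theta(E)=\frac1{n_0}\sum_j\mathbf E\,\mathscr L_j1_{E\cap A_j}+o(1)\le\alpha+o(1).$$

This proves the first assertion, with $c=a_0c_0^{1/3}/2$. The second follows because $\tilde\gamma^-\le\varphi$ with probability at least $1-\alpha$. ∎
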